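# The Packet Length of Secure Multi-Source Multicast under Guaranteed Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Secure Multi-Source Multicast* (SMSM), each of $n$ sources encodes $k$ messages into $k$ packets of $m$ symbols over $\mathbb F_q$, and an eavesdropper sees $w<k$ linear combinations of the packets. Cohen, Cohen, Médard and Gurewitz protect any $k-w$ messages of a source, and suggest that the code alphabet might shrink if the eavesdropper were guaranteed to see mixtures of sources. We study the guarantee that every nonzero combination of her packets involves every source. Secrecy is perfect, and the encoders do not depend on the network code.

For $nk\le q^k$, we give an explicit code with $m=wk$ that hides *any* $nk-w$ messages, which is the most possible. For $n\ge w$, every code that does so, linear or not, needs $m>w(k-w+1)-\log_q 5w$. The construction is thus optimal to first order when $w=o(k)$. More generally, a code that keeps the original protection, and under mixing hides $k-b$ messages of every source jointly, where $b\le w$, needs $bm>w(k-w+1)-\log_q 5n$. If the original protection is given up and $q\ge nk$, then $m=k$ hides any $nk-k$ messages.

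## I. Introduction

Secure network coding [2] pays for secrecy with random keys. Weak, or individual, security [3] lets the messages mask one another and loses no rate. For a single source, rank-metric codes make both approaches *universal*, meaning that one outer code works with every linear network code [4], [5]. Universality costs packet length. A source with $k$ packets needs $m\ge k$ [4], and an explicit code with $m=2k$ hides any $k-w$ of its messages from any $w$ combinations [6]. See [7] for an asymptotic treatment by hashing.

Cohen, Cohen, Médard and Gurewitz [1] brought individual security to several sources that encode separately. Their linear code is stated for $m\ge k$. Each source protects itself, so $w$ messages of *every* source serve as masks, although the eavesdropper (Eve) holds only $w$ packets. In [1, Sec. VI], the authors note that they make no use of the mixing between sources, and that a guarantee of mixing might permit a smaller field. This leads to two questions. How much more can be hidden under such a guarantee, and with what packet length?

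Mixing as a source of secrecy was studied in [8], under an algebraic criterion. Separate rank-metric encoders were built from towers of field extensions in [9], for error correction. The closest algebraic problem is the representation of direct sums of uniform $q$-matroids [10], [11]. A representation gives a code for one fixed set of hidden messages, and [11] constructs one over a sufficiently large field. That problem concerns codes linear over $\mathbb F_{q^m}$ and also constrains unmixed observations, so its lower bounds do not apply here.

### Main Contribution

We answer both questions for perfectly secret, full-rate, universal codes, when Eve's observation involves all the sources.

First, separate encoders can hide as many messages as a joint encoder could: any $nk-w$ of the $nk$. For $nk\le q^k$, our code has $m=wk$. A union bound over Eve's observations of $w$ sources would call for $m$ of order $w^2k$.

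Second, we prove a converse for arbitrary encoders over every finite field. If a code keeps the protection of [1], then some single source must supply roughly $w(k-w+1)$ *symbols* of masks. Help from the other sources saves only $\log_q 5n$ symbols. Hence, for $w\ll k$, such a code can use substantially fewer masking messages per source only if its packets are longer. We match this trade-off to first order in the range given in Corollary 2.

Third, we consider codes that rely on mixing alone. For $n\ge k$ and large $q$, the least length that hides any $nk-k$ messages is exactly $k$. A linear code that hides any $nk-k+w$ messages needs $m>w(k-w)/2$.

Section II gives the model and Section III the results. Sections IV and V contain the explicit code and the converse. Section VI treats shorter packets, and Section VII proves the converse for linear codes. Section VIII gives an application, and Section IX concludes.

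## II. Model and Problem Formulation

There are $n\ge2$ sources, and $1\le w<k$. Put $K=nk$. Source $s$ holds $k$ messages $M_{s,i}\in\mathbb F_q^m$. All $K$ messages are independent and uniform. The packet length $m$ is denoted by $u$ in [1].

A *code* assigns to each source a bijection from its messages to a packet matrix $X_s\in\mathbb F_q^{k\times m}$. Thus there is no key and no loss of rate. The code is *linear* if the bijections are $\mathbb F_q$-linear. The rows of the matrices $X_s$ are delivered by any feasible $\mathbb F_q$-linear network code.

After discarding redundant packets, Eve holds
$$Z=\sum_{s=1}^n W_sX_s,$$
where the *observation* $W=[W_1|\cdots|W_n]$ is a matrix over $\mathbb F_q$ with at most $w$ rows, which are linearly independent. She knows $W$ and the code.

**Definition 1.** Source $s$ is *mixed in* $W$ if $W_s$ has full row rank. The observation is *mixed* if every source is mixed in it. Equivalently, every nonzero combination of Eve's packets involves every source.

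**Definition 2.** A code *hides* a set $T$ of messages from $W$ if $I(M_T;Z)=0$. We call the messages outside $T$ the *masks*. A code is:

1. *individually secure* if it hides every set of $k-w$ messages of one source from every observation, mixed or not;
2. *$(K-j)$-secure under mixing* if it hides every set of $K-j$ messages from every mixed observation.

The first requirement is that of [1, Cor. 2].

*Remark 1.* Suppose that the min-cut from each source to Eve's links equals the min-cut from all the sources together. Then random linear network coding over a large field gives a mixed observation with high probability [12].

*Remark 2.* If $W$ is mixed and $T$ lies within one source, the packets of any other source act as a one-time pad, and no coding is needed. The problem is therefore about sets that span the sources. Hiding such sets keeps a message secret even if Eve learns the other messages of $T$ elsewhere.

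**Proposition 1.**

(a) No set of more than $K-w$ messages is hidden from an observation with $w$ rows.

(b) A code that is $(K-w)$-secure under mixing is individually secure.

(c) In an individually secure code, two distinct inputs of a source that differ in at most $w$ messages give packet matrices whose difference has rank at least $k-w+1$.

*Proof.* (a) The matrix $Z$ is uniform, so it has entropy $wm$ in $q$-ary units. Given $M_T$, its entropy is at most $(K-|T|)m$.

(b) Let the masks be $w$ messages of source $s$, and let $P\in\mathbb F_q^{w\times k}$ have rank $w$. The observation $[P|\cdots|P]$ is mixed, so $PX_s$ is uniform given the other $k-w$ messages of $s$. Every observation is a function of some such $PX_s$ and of the other sources, which are independent of source $s$.

(c) Fix $k-w$ messages on which the two inputs agree. For every $P$ of rank $w$, the remaining $q^{wm}$ inputs make $PX_s$ uniform on $q^{wm}$ values, so they give distinct values. Hence the left kernel of the difference has dimension less than $w$. ∎

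## III. Main Results

### A. Individually Secure Codes

**Theorem 1.** *Let $K\le q^k$. There is an explicit linear code with $m=wk$ that hides $T$ from $W$ whenever at least $w$ masks belong to sources mixed in $W$. In particular, it is $(K-w)$-secure under mixing and individually secure.*

The next theorem applies to nonlinear codes and needs only one hidden set.

**Theorem 2.** *Suppose that an individually secure code hides a set $T$ from every mixed observation, and that each source $s$ has $b_s\le w$ masks. Then*
$$\sum_{s=1}^n\left(q^{b_sm}-1\right)>\frac15\,q^{\,w(k-w+1)}.\tag{1}$$

**Corollary 1.** *Let $n\ge w$. Every code that is $(K-w)$-secure under mixing has*
$$m>w(k-w+1)-\log_q 5w .$$
*If also $K\le q^k$ and $w=o(k)$, the least packet length is $(1+o(1))\,wk$.*

*Proof.* By Proposition 1(b), Theorem 2 applies. Take one mask at each of $w$ sources. Theorem 1 gives the upper bound. ∎

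Theorem 2 also describes what mixing achieves at the packet length of [1]. Suppose that $m=k\ge w(w-1)+\log_q 5n$. Then (1) fails if every $b_s\le w-1$. So an individually secure code hides $T$ from all mixed observations only if some source has $w$ masks, in which case that source pads $Z$ on its own. Masks at different sources cannot be pooled.

Between these two extremes there is a trade-off.

**Theorem 3.** *Let $1\le b\le w$ and $nb>w$. Suppose that $m\ge2k$ and*
$$m\,(b-w/n)\ge wk+\log_q(2k^b).\tag{2}$$
*Then some individually secure linear code hides, from every mixed observation, every set with at most $k-b$ messages of each source.*

**Corollary 2.** *Let $1\le b\le w/2$, $w=o(k)$, $w=o(nb)$ and $\log_q n=o(wk)$. The least packet length of an individually secure code, linear or not, that hides the sets of Theorem 3 from every mixed observation is $(1+o(1))\,wk/b$.*

*Proof.* Theorem 2 gives $bm>w(k-w+1)-\log_q5n$. Theorem 3 matches this, since $2k\le wk/b$ and $\log_q(2k^b)=o(wk)$. ∎

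### B. Codes That Rely on Mixing

If individual security is not required, much shorter packets become possible at about $k$ masks.

**Theorem 4.**

1. *If $q\ge K$, there is an explicit linear code with $m=k$ that is $(K-k)$-secure under mixing.*
2. *If $j\le n$, every code that is $(K-j)$-secure under mixing has $m\ge k$.*
3. *If $j\le\min\{n,k-w\}$ and $q\ge k^4$, every linear code that is $(K-j)$-secure under mixing has $m>\lceil w/2\rceil(k-w)$.*

For $n\ge k$ and $q\ge\max\{K,k^4\}$, the results combine as follows.

| Number of masks $j$ | Least packet length $m$ | Codes covered |
|---|---|---|
| $j<w$ | no code exists | all |
| $j=w$ | $w(k-w+1)\le m\le wk$ | all |
| $w\le j\le k-w$ | $wk/4<m\le wk$ | linear |
| $k\le j\le n$ | $m=k$ | all |

### C. Alphabet Size

The code of Theorem 1 computes in $\mathbb F_{q^k}$, the smallest field allowed in [1], and a packet consists of $w$ elements of that field. If $K>q^k$, the same proof works with the messages and evaluation points in $\mathbb F_{q^\ell}$, where $k\mid\ell$ and $q^\ell\ge K$. Then $m=w\ell$. The code of Theorem 4(1) uses no extension field, which confirms the suggestion of [1] in that setting. By Theorem 4(2), its packets cannot be shortened when $n\ge k$.

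## IV. Code Construction and a Proof of Theorem 1

The construction combines Gabidulin codes [13], [14] with one Reed–Solomon code shared by all the sources, in the spirit of tensor product codes [15].

*1) Codebook generation.* Let $\beta_1,\dots,\beta_k$ be a basis of $\mathbb F_{q^k}$ over $\mathbb F_q$. Index the messages of a source by $i\in\mathbb Z_k$, and put
$$g_i=\big(\beta_1^{q^i},\dots,\beta_k^{q^i}\big)^{\mathsf T},\qquad G_i=[\,g_i\,|\,g_{i+1}\,|\cdots|\,g_{i+w-1}\,].$$
Choose $K$ distinct elements $\alpha_{s,i}\in\mathbb F_{q^k}$, and put $v_{s,i}=(1,\alpha_{s,i},\dots,\alpha_{s,i}^{w-1})$. Any $w$ of these row vectors are linearly independent.

We use Moore's criterion [16, Lemma 3.51]: if $\gamma_1,\dots,\gamma_r$ are linearly independent over $\mathbb F_q$, then the matrix $(\gamma_p^{q^a})_{1\le p\le r,\ 0\le a<r}$ is invertible.

*2) Source encoding.* Regard $M_{s,i}$ as a column with entries $M_{s,i}[0],\dots,M_{s,i}[w-1]$ in $\mathbb F_{q^k}$. Source $s$ transmits the rows of
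$$X_s=\sum_{i\in\mathbb Z_k}G_i\,M_{s,i}\,v_{s,i}\ \in\ \mathbb F_{q^k}^{\,k\times w}.\tag{3}$$
Each row consists of $wk$ symbols of $\mathbb F_q$.

### A. Reliability

Collecting the terms of (3) gives
$$X_s=\sum_{l\in\mathbb Z_k}g_l\Big(\sum_{a=0}^{w-1}M_{s,l-a}[a]\;v_{s,l-a}\Big).$$
The vectors $g_l$ form a basis by Moore's criterion, so $X_s$ determines each inner sum. An inner sum determines its $w$ coefficients, because it involves $w$ distinct vectors $v_{s,i}$. The symbol $M_{s,i}[a]$ is recovered from $l=i+a$. Hence the encoder is a bijection.

### B. Information Leakage at the Eavesdropper

Let $W$ have $r\le w$ rows. Then
$$Z=\sum_{s,i}(W_sG_iM_{s,i})\,v_{s,i}.$$
If source $s$ is mixed in $W$, the entries of $W_sg_i$ are linearly independent over $\mathbb F_q$. By Moore's criterion $W_sG_i$ has rank $r$, so the column $W_sG_iM_{s,i}$ is uniform on $\mathbb F_{q^k}^{\,r}$.

Take $w$ masks from such sources. Their contribution to $Z$ is a uniform $r\times w$ matrix multiplied by an invertible Vandermonde matrix. It is therefore uniform, and it is independent of all the other messages. Thus $I(M_T;Z)=0$. Individual security follows from Proposition 1(b). ∎

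*Proof of Theorem 4(1).* Use (3) with $M_{s,i}\in\mathbb F_q^k$, with $G_i=I_k$, and with $v_{s,i}=(1,\alpha_{s,i},\dots,\alpha_{s,i}^{k-1})$ for distinct $\alpha_{s,i}\in\mathbb F_q$. The encoder is a bijection, since the $k$ vectors of a source are independent. Under mixing each column $W_sM_{s,i}$ is uniform, so any $k$ masks contribute a uniform matrix to $Z$. ∎

## V. Converse (Theorem 2)

Fix a nontrivial additive character $\chi$ of $\mathbb F_q$. Fix $T$ and a value of $M_T$, and let $\mathcal X_s$ be the set of values that $X_s$ can then take. Given $M_T$, the matrices $X_s$ are independent and uniform on these sets, and $|\mathcal X_s|=q^{b_sm}$.

**Lemma 1.** *Let $1\le r\le w$ and $0\ne Y\in\mathbb F_q^{r\times m}$. Suppose that for every $s$ there is $W_s\in\mathbb F_q^{r\times k}$ of rank $r$ with*
$$\sum_{X\in\mathcal X_s}\chi\big(\operatorname{tr}(W_sXY^{\mathsf T})\big)\ne0.\tag{4}$$
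*Then $T$ is not hidden from the mixed observation $[W_1|\cdots|W_n]$.*

*Proof.* Since $Z$ is uniform, $\chi(\operatorname{tr}(ZY^{\mathsf T}))$ has mean zero. Its mean given the chosen value of $M_T$ is the product of the normalized sums (4), which is nonzero. ∎

For a source without masks, (4) holds for every $W_s$. The difficulty is to find one $Y$ that works for all the other sources with blocks of full rank. We choose $Y$ at random and average over the blocks. For $A\in\mathbb F_q^{k\times w}$, define
$$\psi(A)=\mathbb E_P\,\chi(\operatorname{tr}(PA)),$$
where $P$ is uniform among the $w\times k$ matrices of rank $w$.

**Lemma 2.** *Let $d=k-w+1$, let $D\in\mathbb F_q^{k\times m}$ have rank at least $d$, and let $Y$ be uniform on $\mathbb F_q^{w\times m}$. Then*
$$\mathbb E_Y\big|\psi(DY^{\mathsf T})\big|<5q^{-wd}.$$

*Proof.* If $A$ has rank $r$, then
$$\psi(A)=\frac{(-1)^rq^{\binom r2}}{\prod_{i=0}^{r-1}(q^k-q^i)}.\tag{5}$$
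This is a normalized eigenvalue of the bilinear forms scheme [13], and we recall its derivation. By invariance we may take $A$ to be $I_r$ padded with zeros. The first $r$ rows of $P$ form a uniform $r\times k$ matrix $Q$ of rank $r$. The denominator of (5) counts these matrices, and $\operatorname{tr}(PA)=\sum_iQ_{ii}$.

For a subspace $R\subseteq\mathbb F_q^r$, sum $\chi(\sum_iQ_{ii})$ over all $r\times k$ matrices whose left kernel contains $R$. The sum is $1$ if $R=\mathbb F_q^r$. Otherwise it is $0$, since $\sum_iQ_{ii}$ is a nonzero linear form on these matrices. Möbius inversion on the subspace lattice shows that the sum over matrices of rank $r$ is $(-1)^rq^{\binom r2}$. This proves (5).

Let $a=\operatorname{rank}D$. The columns of $DY^{\mathsf T}$ are independent and uniform in a space of dimension $a$. Hence $DY^{\mathsf T}$ has rank $r$ with probability
$$q^{-aw}\binom wr_q\ \prod_{i=0}^{r-1}(q^a-q^i).$$
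For $i<a\le k$ we have $(q^a-q^i)/(q^k-q^i)\le q^{a-k}$. By (5) and the $q$-binomial theorem,
$$\mathbb E_Y\big|\psi(DY^{\mathsf T})\big|\le q^{-aw}\sum_{r=0}^w\binom wr_q q^{\binom r2}q^{(a-k)r}=\prod_{i=0}^{w-1}\big(q^{-a}+q^{i-k}\big).$$
Since $a\ge d$, the right side is at most $q^{-wd}\prod_{l=0}^{w-1}(1+q^{-l})$. Finally,
$$\prod_{l\ge0}(1+2^{-l})\le2\cdot\tfrac32\cdot\tfrac54\cdot \exp(1/4)<5.\qquad∎$$

*Proof of Theorem 2.* Suppose that (1) fails. Pick $X_s^*\in\mathcal X_s$ for each $s$, and put
$$\Sigma(Y)=\sum_s\ \sum_{X\in\mathcal X_s\setminus\{X_s^*\}}\big|\psi\big((X-X_s^*)Y^{\mathsf T}\big)\big|.$$
The sum is nonempty by Proposition 1(a). Every difference in it has rank at least $d$ by Proposition 1(c). Lemma 2 gives $\mathbb E\,\Sigma(Y)<1$, so we may fix $Y$ with $\Sigma(Y)<1$. This $Y$ is nonzero, because $\psi(0)=1$.

For every source,
$$\Big|\,\mathbb E_P\sum_{X\in\mathcal X_s}\chi\big(\operatorname{tr}(P(X-X_s^*)Y^{\mathsf T})\big)\Big|\ge1-\Sigma(Y)>0.$$
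Hence some $W_s=P$ of rank $w$ satisfies (4). By Lemma 1, $T$ is not hidden, a contradiction. ∎

*Proof of Theorem 4(2).* Take at most one mask at each source, and suppose that $m<k$. Given $M_T$, the first column of $X_s$ takes at most $q^m<q^k$ values. It is not uniform, so it has a nonzero Fourier coefficient at some nonzero $W_s\in\mathbb F_q^{1\times k}$. Apply Lemma 1 with $r=1$ and $Y=(1,0,\dots,0)$. ∎

## VI. Code Construction and a Proof for Shorter Packets (Theorem 3)

*1) Codebook generation.* We start from the single-source code of [6]. For $m\ge2k$, a $[2k,k]$ Gabidulin code over $\mathbb F_{q^m}$ has minimum rank distance $k+1$ [14]. Write it in systematic form as $\{(x,Gx)\}$, and let $G_J$ consist of the columns of $G$ indexed by $J$. Then
$$PG_J\text{ is invertible whenever }P\in\mathbb F_q^{|J|\times k}\text{ has rank }|J|.\tag{6}$$
Indeed, a nonzero $x$ supported on $J$ with $PGx=0$ would give a codeword of rank at most $|J|+(k-|J|)=k$.

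Choose independent uniform matrices $\Pi_1,\dots,\Pi_n\in GL_m(\mathbb F_q)$. They are part of the code and are public.

*2) Source encoding.* Regard the messages of source $s$ as $M_s\in\mathbb F_{q^m}^{\,k}$, and put $X_s=[GM_s]\,\Pi_s$. Here $[\,\cdot\,]$ expands each entry into a row over $\mathbb F_q$.

### A. Reliability

By (6) with $|J|=k$, the matrix $G$ is invertible, so the encoders are bijections.

### B. Information Leakage at the Eavesdropper

By (6) with $|J|=w$, the code is individually secure for every choice of the $\Pi_s$.

Suppose that a set as in the theorem is not hidden from some mixed $W$. Choose a set $J_s$ of $b$ masks at each source. The linear map from these masks to their contribution to $Z$ is not surjective. Hence some $Y\ne0$ satisfies
$$\operatorname{tr}\big(W_s[G_{J_s}x]\,\Pi_sY^{\mathsf T}\big)=0\quad\text{for all }s\text{ and }x.$$
Write $Y=RY_0$, where $Y_0$ is the reduced echelon basis of the row space of $Y$ and has $r\le w$ rows. Each $P_s=R^{\mathsf T}W_s$ has rank $r$, and
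$$\operatorname{tr}\big([P_sG_{J_s}x]\,\Pi_sY_0^{\mathsf T}\big)=0\quad\text{for all }x.\tag{7}$$

Fix $Y_0$, $J_s$ and $P_s$. By (6), the matrices $[P_sG_{J_s}x]$ form an $\mathbb F_q$-space of dimension $m\min\{r,b\}$. So (7) is impossible if $r\le b$, and otherwise it imposes $bm$ independent linear conditions on $\Pi_sY_0^{\mathsf T}$. This matrix is uniform among the $m\times r$ matrices of rank $r$. As $r<m$, these make up at least half of all $m\times r$ matrices. Thus (7) has probability at most $2q^{-bm}$.

There are fewer than $q^{wm}$ choices of $Y_0$, and at most $k^bq^{wk}$ choices of $(J_s,P_s)$ for each source. The probability that the code fails is therefore less than
$$q^{wm}\big(2k^bq^{wk-bm}\big)^n,$$
which is at most $1$ by (2). ∎

## VII. Converse for Linear Codes (Theorem 4(3))

Without individual security, the differences may have low rank, and a random $Y$ may fail. In the code of Theorem 4(1), for example, each mask confines the rows of $Y$ to a hyperplane. We show that, for short packets, a generic $Y$ can always be made to work by passing to a subspace.

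Put $\kappa=k-w\ge j$, and suppose that $m\le\lceil w/2\rceil\kappa$. Let $e$ be the largest integer with $e\kappa<m$. Then $2e+1\le w$.

Take one mask at each of the sources $1,\dots,j$, and condition on $M_T=0$. For these sources, $\mathcal X_s$ is an $m$-dimensional space of matrices. Append $w$ zero columns to all the matrices.

Let $\Omega$ be an algebraically closed field of infinite transcendence degree over $\mathbb F_q$. A subspace of $\Omega^{m+w}$ is *rational* if it has a basis over $\mathbb F_q$. A point of an irreducible variety is *generic over* a field of definition if it lies in no proper closed subset defined over that field. The default field is $\overline{\mathbb F}_q$. Any two generic points are conjugate under an automorphism of $\Omega$ that fixes the field.

### A. One Source

Fix a source $s\le j$. For a subspace $U\subseteq\Omega^{m+w}$, let $\delta(U)$ be the dimension of the space of restrictions $\{X|_U:X\in\mathcal X_s\otimes\Omega\}$. The function $\delta$ is monotone and submodular, and $0\le\delta\le m$.

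Put $g(U)=\delta(U)-\kappa\dim U$. By submodularity, the minimizers of $g$ among the subspaces of $U$ are closed under sums. Let $\sigma(U)$ be the largest minimizer. It has four properties.

* **(P1)** $\sigma(\sigma(U))=\sigma(U)$, and $U\subseteq U'$ implies $\sigma(U)\subseteq\sigma(U')$. For the second claim, put $S=\sigma(U)$ and $S'=\sigma(U')$. Then $g(S+S')\le g(S')+g(S)-g(S\cap S')\le g(S')$.
* **(P2)** $\sigma(U)$ has codimension at most $e$ in $U$. Indeed, if the codimension is $c\ge1$, then $g(\sigma(U))<g(U)$, which gives $\kappa c<m$.
* **(P3)** $\sigma$ commutes with the automorphisms of $\Omega$ over $\mathbb F_q$. In particular, $\sigma(U)$ is defined over the algebraic closure of the field of definition of $U$.
* **(P4)** On each Grassmannian, $\sigma(U)=0$ is an open condition defined over $\mathbb F_q$. It fails exactly when some nonzero $U'\subseteq U$ has $\delta(U')\le\kappa\dim U'$. This is a closed condition on the pair $(U',U)$, and Grassmannians are complete.

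For a rational subspace $\Lambda$, let $\tau(\Lambda)$ be the largest dimension of a subspace $U\subseteq\Lambda$ with $\sigma(U)=0$. The function $\tau$ is monotone, and $\tau\le e$ by (P2).

**Lemma 3.** *Let $\Lambda$ be rational of dimension $N>w$. Suppose that a generic $w$-dimensional subspace $U$ of $\Lambda$ has $\sigma(U)\ne U$. Then there is a rational $\Lambda'\subset\Lambda$, of some codimension $c\ge1$, with $\tau(\Lambda')\le\tau(\Lambda)-c$.*

*Proof.* For $t\le w$, let $c(t)$ be the codimension of $\sigma(U)$ in a generic $t$-dimensional subspace $U$ of $\Lambda$. It is well defined by (P3).

*Step 1: two consecutive values agree.* Let $e<t<w$, and let $U$ be generic of dimension $t+1$. Let $L$ be the algebraic closure of its field of definition. Put $S=\sigma(U)$, which is nonzero by (P2) and is defined over $L$.

A hyperplane $U'$ of $U$ that is generic over $L$ is a generic $t$-dimensional subspace of $\Lambda$, and it does not contain $S$. By (P1), $\sigma(U')\subseteq S\cap U'$. Hence $c(t)\ge c(t+1)$, and in case of equality $\sigma(U')=S\cap U'$.

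It follows that
$$e\ge c(e+1)\ge\dots\ge c(2e+1)\ge c(w)\ge1 .$$
So $c(t)=c(t+1)=c$ for some $t$ with $e<t\le2e$. Fix this $t$ together with $U$, $L$ and $S$. Put $r=t-c\ge1$, so that $\dim S=r+1$.

*Step 2: a dimension count.* Let $(z_1,\dots,z_{r+1})$ be a generic point of $S^{r+1}$ over $L$. Let $h(i)$ be the transcendence degree of $(z_1,\dots,z_i)$ over $\mathbb F_q$. By the symmetry of the $z_i$, the increments $h(i+1)-h(i)$ are non-increasing.

The tuple $(U,z_1,\dots,z_{r+1})$ has transcendence degree $(t+1)(N-t-1)+(r+1)^2$. The $(t+1)$-dimensional subspaces of $\Lambda$ that contain $S$ form a variety of dimension $c(N-t-1)$. Subtracting gives
$$h(r+1)\ge(r+1)(N-c).\tag{8}$$

The space $S'=\langle z_1,\dots,z_r\rangle$ is a generic hyperplane of $S$ over $L$. It therefore equals $S\cap U'=\sigma(U')$ for some $U'$ as in Step 1.

Among the $t$-dimensional subspaces of $\Lambda$ that contain $S'$, choose $U''$ generic over $\overline{\mathbb F}_q(z_1,\dots,z_r)$. Every polynomial over $\overline{\mathbb F}_q$ that vanishes at $U''$ also vanishes at $U'$. So $U''$ is itself a generic subspace of $\Lambda$, and $\dim\sigma(U'')=r$. By (P1), $\sigma(U'')=S'$, and by (P3), $S'$ is algebraic over $U''$. Computing the transcendence degree of $(z_1,\dots,z_r,U'')$ in two ways gives
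$$h(r)+c(N-t)\le t(N-t)+r^2,\qquad\text{that is,}\qquad h(r)\le r(N-c).\tag{9}$$
Since the increments are non-increasing, (8) and (9) force $h(i)=i(N-c)$ for all $i\le r+1$.

*Step 3: the subspace.* Let $\Lambda'$ be the smallest closed set over $\overline{\mathbb F}_q$ that contains $z_1$, or equivalently $S$. It is irreducible of dimension $N-c$. By Step 2, $(z_1,\dots,z_{r+1})$ is a generic point of $(\Lambda')^{r+1}$. Every combination $az_1+a'z_2$ with $a,a'\in\overline{\mathbb F}_q$ lies in $S\subseteq\Lambda'$. Hence $\Lambda'$ is closed under these combinations and is a linear subspace.

The field of definition of $U$ is purely transcendental over $\mathbb F_q$. So some automorphism of $\Omega$ fixes $U$ and acts as $x\mapsto x^q$ on $\overline{\mathbb F}_q$. It preserves $S$, and hence $\Lambda'$. Thus $\Lambda'$ is rational.

*Step 4: the decrease of $\tau$.* Put $i=\tau(\Lambda')$. By (P1) and (P4), $\sigma$ vanishes on the generic subspaces of $\Lambda'$ of dimension at most $i$. The space $S$ is generic in $\Lambda'$, and $\sigma(S)=S\neq0$. So $i\le r$, and $U_0=\langle z_1,\dots,z_i\rangle$ has $\sigma(U_0)=0$.

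Let $U_1$ be a complement of $S$ in $U$. Then $\sigma(U_0+U_1)\subseteq S\cap(U_0+U_1)=U_0$. Applying $\sigma$ again gives $\sigma(U_0+U_1)=0$. Hence $\tau(\Lambda)\ge i+c$. ∎

Steps 2 and 3 are an algebraic counterpart of the equality case of the shadow theorem for subspaces [17].

### B. All the Sources

Write $\sigma_s$, $\tau_s$ and $\delta_s$ for the objects attached to source $s\le j$. Start from $\Lambda=\Omega^{m+w}$, and apply Lemma 3 for as long as some source allows it. Throughout the process,
$$\operatorname{codim}\Lambda+\sum_{s\le j}\tau_s(\Lambda)\le je\le\kappa e<m,$$
so $\dim\Lambda>w$. The process ends at a rational $\Lambda$ whose generic $w$-dimensional subspace $U$ has $\sigma_s(U)=U$ for every $s\le j$.

Let the rows of $Y$ form a generic point of $\Lambda^w$, and let $U$ be their span. The space
$$C_s=\{P\in\Omega^{w\times k}:\operatorname{tr}(PXY^{\mathsf T})=0\text{ for all }X\in\mathcal X_s\}$$
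has dimension $wk-\delta_s(U)$. We show that it contains a matrix of rank $w$, using an argument of Flanders [18].

Let $P\in C_s$ have the maximum rank $w-c$. After a change of basis of $U$, its last $c$ rows vanish. The last $c$ rows of every $P'\in C_s$ lie in the row space of $P$, since otherwise $P+\lambda P'$ would have larger rank for some $\lambda$. The elements of $C_s$ whose last $c$ rows vanish form a space of dimension $(w-c)k-\delta_s(U')$, where $U'$ is spanned by the first $w-c$ basis vectors. Therefore
$$\delta_s(U)-\delta_s(U')\ge ck-c(w-c)=c(\kappa+c).$$
Since $\sigma_s(U)=U$, the left side is at most $c\kappa$. Hence $c=0$.

It remains to return to $\mathbb F_q$. The coordinates of the original $Y$ in a rational basis of $\Lambda$ are indeterminates. The space $C_s$ is defined by $m$ equations whose coefficients are $\mathbb F_q$-linear forms in them. By Cramer's rule, it has a basis whose entries are polynomials of degree at most $m$. Let $W_s$ be a combination of this basis with new indeterminates as coefficients. Some $w\times w$ minor of $W_s$ is a nonzero polynomial of degree at most $w(m+1)$.

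Because $\dim\Lambda>w$, some entry in the first $m$ columns of $Y$ is a nonzero linear form. The product of this form and the $j$ minors has degree at most $jw(m+1)+1$. Both $jw$ and $m$ are at most $k^2/4$, so this degree is less than $k^4\le q$. The product is therefore nonzero at some point over $\mathbb F_q$.

Evaluate at that point and delete the appended columns. We obtain $Y\ne0$ and blocks $W_s$ of rank $w$ with $\operatorname{tr}(W_sXY^{\mathsf T})=0$ for all $X\in\mathcal X_s$. By Lemma 1, $T$ is not hidden. ∎

## VIII. Applications

Consider a data center in which $n$ users encode their files separately, and $K$ servers store linear combinations of all the resulting packets. For instance, a server may use the coefficients $(1,\gamma,\dots,\gamma^{K-1})$, with a different nonzero $\gamma$ for each server. Any $w$ servers then give a mixed observation. The users need not know the storage code, and it may be replaced by any other code with this property.

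Take $n=10$, $k=16$, $w=4$ and $q=256$. Individual security protects 12 messages of each user. With 64-byte packets, Theorem 1 hides any 156 of the 160 messages from any four servers. By Corollary 1, no universal code does this with fewer than 52 bytes. With 16-byte packets, Theorem 4(1) hides any 144 messages, provided that the mixing can be trusted.

## IX. Conclusions

Guaranteed mixing allows separate encoders to hide any $nk-w$ messages perfectly and at full rate. For $n\ge w$, $nk\le q^k$ and $w=o(k)$, the packet length required is $(1+o(1))wk$, whether or not the code is linear.

Three cases remain open. The bounds $w(k-w+1)$ and $wk$ separate as $w$ approaches $k$. For $n<w$, Theorem 2 loses a factor $\lceil w/n\rceil$ against Theorem 1. Finally, we have proved Theorem 4(3) only for linear codes with $q\ge k^4$, and it does not cover $k-w<j<k$.

## References

[1] A. Cohen, A. Cohen, M. Médard and O. Gurewitz, "Secure multi-source multicast," arXiv:1702.03012.

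[2] N. Cai and R. W. Yeung, "Secure network coding on a wiretap network," *IEEE Trans. Inf. Theory*, 2011.

[3] K. Bhattad and K. R. Narayanan, "Weakly secure network coding," *Proc. NetCod*, 2005.

[4] D. Silva and F. R. Kschischang, "Universal secure network coding via rank-metric codes," *IEEE Trans. Inf. Theory*, 2011, arXiv:0809.3546.

[5] D. Silva and F. R. Kschischang, "Universal weakly secure network coding," *Proc. IEEE ITW*, 2009.

[6] J. Kurihara, R. Matsumoto and T. Uyematsu, "Relative generalized rank weight of linear codes and its applications to network coding," *IEEE Trans. Inf. Theory*, 2015, arXiv:1301.5482.

[7] R. Matsumoto and M. Hayashi, "Universal secure multiplex network coding with dependent and non-uniform messages," arXiv:1111.4174.

[8] L. Lima, M. Médard and J. Barros, "Random linear network coding: A free cipher?" *Proc. IEEE ISIT*, 2007.

[9] T. K. Dikaliotis et al., "Multiple-access network information-flow and correction codes," *IEEE Trans. Inf. Theory*, 2011.

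[10] H. Gluesing-Luerssen and B. Jany, "Representability of the direct sum of $q$-matroids," arXiv:2211.11626.

[11] G. N. Alfarano, R. Jurrius, A. Neri and F. Zullo, "Representability of the direct sum of uniform $q$-matroids," arXiv:2408.00630.

[12] T. Ho et al., "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, 2006.

[13] P. Delsarte, "Bilinear forms over a finite field, with applications to coding theory," *J. Combin. Theory Ser. A*, 1978.

[14] E. M. Gabidulin, "Theory of codes with maximum rank distance," *Probl. Inf. Transm.*, 1985.

[15] J. K. Wolf, "On codes derivable from the tensor product of check matrices," *IEEE Trans. Inf. Theory*, 1965.

[16] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed., Cambridge University Press, 1997.

[17] A. Chowdhury and B. Patkós, "Shadows and intersections in vector spaces," *J. Combin. Theory Ser. A*, 2010.

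[18] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, 1962.
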